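\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{{\theta^\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PM}{\texttt{PrivateMean}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\allowdisplaybreaks

\title{Private Estimation of Exponential Families at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

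\begin{document}
\maketitle

\begin{abstract}
We determine the sample complexity of $(\eps,\delta)$-differentially private estimation for the unbounded $m$-parameter exponential families studied by Zampetakis and Zhou. Suppose the Fisher information lies between $\lambda I$ and $I$. For small $\beta$ and $\delta$, the minimax number of samples for error $\alpha$ and failure probability $\beta$ is, up to a constant factor,
\[
\frac{m+\log(1/\beta)}{\lambda\alpha^2}+\frac{m+\log(1/\beta)}{\sqrt\lambda\,\alpha\eps}+\frac{\log(1/\delta)}{\eps}.
\]
We attain this rate in polynomial time up to logarithmic factors. The previous privacy cost grew as $e^{O(1/\lambda^2)}$. Our algorithm needs no interiority assumption and no moment-matching oracle, has a pure-DP version, and extends to truncated samples. When the error is measured in the Fisher norm or in total variation, its sample complexity is bounded independently of $\lambda$.
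\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} limits what the result of an analysis can reveal about any one record. A basic question is how many additional samples this protection costs. For Gaussians the answer is known up to logarithmic factors, and efficient algorithms achieve it~\cite{AAK,HKMN,KMS}.

Much less is known for general exponential families. Zampetakis and Zhou~\cite{ZZ} gave the first efficient private estimator for unbounded, high-dimensional ones. They consider log-concave families with $m$ polynomial sufficient statistics and Fisher information between $\lambda I$ and $I$. If the true parameter is at distance at least $\eta$ from the boundary of the parameter set, their main theorem achieves Euclidean error $\alpha$ with probability $1-\beta$ from
\begin{equation}\label{eq:ZZ}
\tilde O\left(\frac{m\log\frac1{\eta\beta\delta}}{\lambda^2\eps}+\frac{m\log\frac1\beta}{\lambda^4\eta^4\alpha^2}+\frac{e^{O(1/\lambda^2)}\,m\log\frac1{\beta\delta}}{\lambda^2\alpha\eps}\right)
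\end{equation}
samples. We are not aware of a later improvement of this bound.

\paragraph{Fisher Geometry.} The estimator behind \eqref{eq:ZZ} truncates the data to a Euclidean ball and adds spherical noise. The statistical difficulty of each direction, however, is set by the Fisher information at the true parameter. That matrix is unknown, but it is a public function of the parameter, so an estimate of the parameter also estimates the right geometry at no cost in privacy. This suggests the following question.
\begin{center}\itshape
What is the true cost of privacy for an exponential family,\\ and can an efficient algorithm achieve it by using the geometry of the model?
\end{center}

\subsection{Contributions}
Write $D=m+\log(1/\beta)$, and let $\norm{\cdot}_\ts$ be the norm given by the Fisher information at the true parameter. Error $a$ in this norm implies total variation error $O(a)$ and Euclidean error $a/\sqrt\lambda$. We prove the following.
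\begin{itemize}[leftmargin=15pt]
\item (See \textbf{Theorem~\ref{thm:main}}.) A polynomial-time $(\eps,\delta)$-DP algorithm achieves Fisher error $a$ from
\[
O\Big(\frac D{a^2}\Big)+\tilde O\Big(\frac D{a\eps}+\frac{m\log(1/\delta)}\eps\Big)
\]
samples. The two terms involving $a$ do not depend on $\delta$. Given a bound on the parameter, there is also a pure-DP algorithm with the same two terms.
\item (See \textbf{Theorems~\ref{thm:upper} and~\ref{thm:lower}}.) Without a limit on running time, $O(D/a^2+D/(a\eps)+\log(1/\delta)/\eps)$ samples suffice. For small $a,\beta,\delta$, this is tight for \emph{every} family in the class whose parameter set is unbounded and has nonempty interior.
\item (See \textbf{Theorem~\ref{thm:trunc}}.) The efficient guarantees also hold for samples truncated to an arbitrary known set of constant mass.
\end{itemize}
Setting $a=\sqrt\lambda\alpha$ improves every term of \eqref{eq:ZZ}. The factor $\lambda^{-4}\eta^{-4}$ becomes $\lambda^{-1}$, the factor $e^{O(1/\lambda^2)}\lambda^{-2}$ becomes $\lambda^{-1/2}$ up to logarithms, and both new powers are optimal. The efficient algorithm does lose logarithmic factors in the privacy terms. Our constant-factor upper bound is not efficient.

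\paragraph{Technical Contributions.}
We first observe that the log-partition functions of these families are self-concordant with a constant that does not depend on $\lambda$. An estimate with Fisher error $r$ therefore lets us simulate the true covariance of the sufficient statistic to relative error $O(r)$.

We then show that this is enough information to halve the error under pure DP with about $D/r^2+D/(r\eps)$ fresh samples. With only an upper bound on the covariance, the same mechanism would pay $D/(r^2\eps)$. Its score is the value of a packing semidefinite program and is convex, so one log-concave sample implements it. Repeating the step gives a private Newton method in which only the warm start uses $\delta$.

Finally, the Fisher norm is locally equivalent to total variation, with constants independent of $m$ and $\lambda$. This gives the local packing estimate behind the sharp upper bound.

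\subsection{Related Works}
\paragraph{Private Exponential Families.} The closest work is~\cite{ZZ}. Other papers treat one-parameter families~\cite{MSU,MS}, inference from noisy bounded statistics~\cite{BS,AP}, or one coordinate of a large model~\cite{BLMS}. Noisy Newton methods for self-concordant losses with bounded gradients are studied in~\cite{ABL}.

\paragraph{Private Mean Estimation.} Efficient pure-DP estimators are known for bounded covariance, at privacy cost $m/(a^2\eps)$~\cite{HKM}, and for Gaussians~\cite{HKMN}. We do not improve the latter results. Our score follows the robustness-to-privacy principle of~\cite{HKMN,AUZ}. Covariance-aware estimators are known in exponential time~\cite{BGSUZ,LKO} and in polynomial time~\cite{BHS,DHK}. Combining the latter with our Lemma~\ref{lem:plugin} is another route to a polynomial dependence on $1/\lambda$. That route multiplies $m/(a\eps)$ by a power of $\log(1/\delta)$ and cannot give pure DP. One of our warm starts is the construction of Brown, Hopkins and Smith~\cite{BHS}, which we reanalyze under our moment assumption.

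\paragraph{Robust and Truncated Statistics.} The idea of alternating between simulating the covariance and re-estimating the mean is due to Diakonikolas, Kane, Stewart and Sun~\cite{DKSS}, who use it for non-private robust learning with Euclidean error. Packing programs for robust means appear in~\cite{CDG}, and our use of minimax and Gaussian rounding follows~\cite{DL,DKP}. Bubeck and Eldan~\cite{BE} derive self-concordance from moment comparison for linear statistics. Efficient truncated estimation was developed in~\cite{DGTZ,LWZ,KKT}. Like~\cite{KKT}, we use the untruncated likelihood to keep the survival mass large.

\paragraph{Sharp Rates.} Theorem~\ref{thm:upper} uses minimum-distance estimation~\cite{Yat} and private selection from locally small covers~\cite{BKSW,AAK}. Theorem~\ref{thm:lower} uses fingerprinting in its score form~\cite{KMS,CWZ} and the coupling argument of~\cite{KV}.

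\section{Preliminaries}
Standard tools are collected in Appendix~\ref{apx:prelim}.

\subsection{Notation}
Throughout, $\eps,a,\alpha\in(0,1]$, $\delta,\beta\in(0,1/2]$ and $D=m+\log(1/\beta)$. Datasets are neighbors if they differ in one entry. The norm $\norm\cdot$ is Euclidean for vectors and spectral for matrices, $B_R$ is the centered ball of radius $R$, and $\bar z=(1,z)$. Unspecified constants depend only on the constants $K,k$ below. The notation $\tilde O$ hides powers of $\log\frac{m\log(2/\delta)}{a\eps\beta}$.

\subsection{Exponential Families}
Let $q_\theta(x)=h(x)\exp(\theta^\top T(x)-\Upsilon(\theta))$ with $T:\R^d\to\R^m$. The true parameter $\ts$ is any point of a closed convex subset $\Theta$ of the natural parameter space. Put
\[
\mu(\theta)=\E_{q_\theta}T,\qquad H(\theta)=\Cov_{q_\theta}(T),\qquad \norm v_\theta^2=v^\top H(\theta)v,\qquad L_\tau(\theta)=\Upsilon(\theta)-\theta^\top\tau .
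\]
The negative log-likelihood $L_\tau$ has gradient $\mu(\theta)-\tau$ and Hessian $H(\theta)$.

\begin{assumption}[Statistical Assumptions]\label{as:stat}
There are known $\lambda>0$ and $K,k\ge1$ such that for all $\theta\in\Theta$:
\begin{enumerate}[label=(A\arabic*),noitemsep]
\item $\lambda I\preceq H(\theta)\preceq I$;
\item $\norm{v^\top(T-\mu(\theta))}_{L^p(q_\theta)}\le Kp^k\norm v_\theta$ for all $v\in\R^m$ and $p\ge2$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Computational Subroutines]\label{as:comp}
In polynomial time we can evaluate $T$, project onto $\Theta$, and sample from $q_\theta$ for $\theta\in\Theta$.
\end{assumption}

These assumptions are weaker than those of~\cite{ZZ}. Condition (A1) is their (S1). Their (S3) and (S4) say that $q_\theta$ is log-concave and $T$ has degree $k=O(1)$, which implies (A2) by Proposition~\ref{prop:CW}. We do not use their interiority condition or their moment-matching oracle.

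By \emph{simulation} we mean estimating $\mu(\theta)$ and $H(\theta)$ by entrywise medians of means of draws from $q_\theta$. Fourth central moments are bounded, so error $\zeta$ and failure probability $\beta$ take time $\poly(m,d,1/\zeta,\log(1/\beta))$. A sampler with inverse-polynomial total variation error suffices. We simulate only at points computed from earlier private outputs, so simulation errors cannot affect privacy. As usual, we work with real arithmetic and treat explicit convex programs as solved exactly. Running times may depend polynomially on the bit length of the input.

\section{Privately Estimating Exponential Families in the Fisher Norm}\label{sec:main}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:stat} and~\ref{as:comp}, there is an $(\eps,\delta)$-DP algorithm that, given $n$ samples from $q_\ts$, returns $\hat\theta\in\Theta$ with $\norm{\hat\theta-\ts}_\ts\le a$ with probability $1-\beta$. Here
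\[
n=O\left(\frac D{a^2}+\frac{D\log^{2k+3}(2/a)}{a\eps}+n_0\right),
\]
\[
n_0=\min\left\{\frac{D\log(2m/\lambda)}{\lambda\eps}+\frac{\log(1/\delta)}\eps,\ \ \frac{m\log(1/\delta)}\eps\log^{2k+2}\frac{m\log(2/\delta)}{\eps\beta}\right\},
\]
and the running time is $\poly(n,m,d,1/\lambda)$. Given $\theta^{(0)}\in\Theta$ and $R\ge3$ with $\norm{\theta^{(0)}-\ts}\le R$, the same holds under pure $\eps$-DP with
\[
n_0=\frac{D\log(2/\lambda)}{\lambda\eps}+\frac{(D+\log\log R)\log R}{\eps}.
\]
In particular, $\norm{\hat\theta-\ts}\le\alpha$ is achieved in time $\poly(n,m,d)$ with
\[
n=O\left(\frac D{\lambda\alpha^2}+\frac{D\log^{2k+3}(2/(\lambda\alpha))}{\sqrt\lambda\,\alpha\eps}+n_0\right).
\]
\end{theorem}

The $(\eps,\delta)$ bound is always within logarithmic factors of the minimax rate in Corollary~\ref{cor:rate}. If $\lambda$ is constant or $\alpha\le\sqrt\lambda$, the only loss is a factor polylogarithmic in $m/(\lambda\alpha)$ on the middle term of that rate.

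\paragraph{Pseudocode.} Algorithm~\ref{alg} gives the procedure. The constants $r_0$ and $C_1$ are fixed in Lemma~\ref{lem:newton}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Private Newton Method}\label{alg}
\KwIn{a dataset split into disjoint batches; parameters $a,\beta,\eps,\delta$}
$\tau\gets$ private estimate of $\mu(\ts)$ from the first batch (Lemma~\ref{lem:warm})\;
$\theta\gets$ approximate minimizer of $L_\tau$ over $\Theta$; \ $r\gets r_0$\;
\While{$r>a$}{
simulate $b$ and symmetric $A$ with $\norm{b-\mu(\theta)}\le\sqrt\lambda r^2$ and $\norm{A-H(\theta)}\le\lambda r$\;
$z_i\gets(1+C_1r)^{-1/2}A^{-1/2}(T(x_i)-b)$ for each $x_i$ in a new batch\;
$y\gets\PM(z_1,z_2,\dots)$ with accuracy $r/16$ and slack $\xi=2C_1r$\;
$\theta\gets$ projection of $\theta+A^{-1/2}y$ onto $\Theta$ in the norm $\norm{A^{1/2}\cdot}$, to accuracy $r/8$\;
$r\gets r/2$\;
}
\KwRet $\theta$\;
\end{algorithm}

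\subsection{Technical Overview}
Section~\ref{sec:geom} controls how the Fisher information varies, and converts an estimate of $\mu(\ts)$ into one of $\ts$. Section~\ref{sec:mean} gives a pure-DP mean estimator that benefits from an approximately known covariance. Section~\ref{sec:newton} combines the two to halve the error. Section~\ref{sec:warm} supplies a starting point, and Section~\ref{sec:proof} sums the costs.

\subsection{Self-Concordance}\label{sec:geom}
Let $M=16^kK^2$, so that $\norm{v^\top(T-\mu(\theta))}_{L^4(q_\theta)}^2\le M\norm v_\theta^2$.

\begin{lemma}\label{lem:geom}
Let $\theta,\theta'\in\Theta$ and $r=\norm{\theta'-\theta}_\theta$. Then:
\begin{enumerate}[(i)]
\item $\Upsilon(\theta')-\Upsilon(\theta)-\mu(\theta)^\top(\theta'-\theta)\ge\frac{r^2}{2(1+Mr)}$;
\item if $Mr<1$, then $(1-Mr)^2H(\theta)\preceq H(\theta')\preceq(1-Mr)^{-2}H(\theta)$;
\item $\frac1{4M}\min\{r,\frac1{8M}\}\le\TV(q_\theta,q_{\theta'})\le2Mr$.
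\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{apx:geom}. It uses only the segment from $\theta$ to $\theta'$, which is why we need no interiority.

\begin{lemma}\label{lem:plugin}
Suppose $\norm{H(\ts)^{-1/2}(\tau-\mu(\ts))}\le g\le1/(8M)$. Every $\theta\in\Theta$ with $L_\tau(\theta)\le L_\tau(\ts)+g^2$ satisfies $\norm{\theta-\ts}_\ts\le8g$.
\end{lemma}
\begin{proof}
Let $r=\norm{\theta-\ts}_\ts$, and assume $r>g$. Lemma~\ref{lem:geom}(i) gives $\frac{r^2}{2(1+Mr)}\le gr+g^2\le2gr$. Hence $r\le4g+4gMr\le4g+r/2$.
\end{proof}

\subsection{Mean Estimation with a Convex Score}\label{sec:mean}
\begin{lemma}\label{lem:mean}
For an accuracy $r\in(0,1/8]$ and a slack $\xi\in[0,1]$, there is a polynomial-time $\eps$-DP algorithm \PM{} with the following guarantee. Let $z\in\R^m$ satisfy
\[
\norm{\E z}\le\tfrac14,\qquad(1-\xi)I\preceq\E zz^\top\preceq I,\qquad\norm{v^\top z}_{L^p}\le2Kp^k\norm v\quad(v\in\R^m,\ p\ge2).
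\]
Then \PM{} estimates $\E z$ to Euclidean error $r$ with probability $1-\beta$ from
\[
O\left(\frac D{r^2}+\frac D\eps\Big(\frac{\xi\log(1/r)}{r^2}+\frac{\log^{2k+3}(1/r)}r\Big)\right)
\]
independent copies of $z$.
\end{lemma}
The algorithm is the exponential mechanism for the score
\begin{equation}\label{eq:score}
s(y)=\min_{w\in[0,1]^n}\left\{\sum_i(1-w_i)\ :\ \frac1n\sum_iw_i\bar z_i\bar z_i^\top\preceq\begin{pmatrix}1&y^\top\\y&(1+\zeta)I\end{pmatrix}\right\},
\end{equation}
with $\zeta$ slightly larger than $r$. Informally, $s(y)$ is the amount of data that must be replaced to obtain mean $y$ and second moment at most $(1+\zeta)I$. The analysis is in Appendix~\ref{apx:mean}.

\subsection{One Newton Step}\label{sec:newton}
\begin{lemma}\label{lem:newton}
There are constants $r_0,C_1>0$ with the following property. If $\theta\in\Theta$ and $\norm{\theta-\ts}_\ts\le r\le r_0$, then with probability $1-\beta$ one iteration of Algorithm~\ref{alg} produces $\theta^+\in\Theta$ with $\norm{\theta^+-\ts}_\ts\le r/2$. The iteration is $\eps$-DP, runs in polynomial time, and uses $O(D/r^2+D\log^{2k+3}(1/r)/(r\eps))$ samples.
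\end{lemma}
\begin{proof}
Only \PM{} sees the batch, which gives privacy. If $A$ has an eigenvalue outside $[\lambda/2,2]$, the simulation has failed and we leave $\theta$ unchanged. Assume from now on that it succeeds.

By Lemma~\ref{lem:geom}(ii), $\norm{A^{-1/2}H(\theta')A^{-1/2}-I}=O(r)$ for all $\theta'$ on the segment $[\theta,\ts]$. Let $u=A^{1/2}(\ts-\theta)$, so $\norm u\le2r$ for small $r_0$. We have $\mu(\ts)-\mu(\theta)=\bar H(\ts-\theta)$, where $\bar H$ is the average of $H$ over the segment. Therefore $z'=A^{-1/2}(T(x)-b)$, with $x\sim q_\ts$, satisfies
\[
\norm{\E z'-u}=O(r^2),\qquad\norm{\E z'z'^\top-I}\le C_1r
\]
for a constant $C_1$. For small $r_0$, the vector $z=z'/\sqrt{1+C_1r}$ meets the first two hypotheses of Lemma~\ref{lem:mean} with $\xi=2C_1r$. The third follows from (A2), which gives $\norm{v^\top z}_{L^p}\le Kp^k+1/4$ for unit $v$.

It follows that $\norm{y-u}\le r/16+O(r^2)\le r/8$. So $\theta+A^{-1/2}y$ is within $r/8$ of $\ts$ in the norm $\norm{A^{1/2}\cdot}$. Projecting onto $\Theta$ in this norm cannot increase the distance to $\ts$, and Proposition~\ref{prop:pgd} computes the projection to accuracy $r/8$. Thus $\norm{A^{1/2}(\theta^+-\ts)}\le r/4$, which implies the claim.
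\end{proof}

\subsection{Warm Start}\label{sec:warm}
\begin{lemma}\label{lem:warm}
Fix a constant $g\in(0,1/2]$. Let $U\in\R^m$ have covariance $\Sigma$ with $\lambda I\preceq\Sigma\preceq I$, and satisfy the moment bound of (A2). Each of the following polynomial-time algorithms returns $\tau$ with $\norm{\Sigma^{-1/2}(\tau-\E U)}\le g$ with probability $1-\beta$:
\begin{enumerate}[(i)]
\item an $\eps$-DP algorithm that is given a point within distance $R\ge3$ of $\E U$ and uses $O\big(\frac{D\log(2/\lambda)}{\lambda\eps}+\frac{(D+\log\log R)\log R}\eps\big)$ samples;
\item an $(\eps,\delta)$-DP algorithm that uses $O\big(\frac{D\log(2m/\lambda)}{\lambda\eps}+\frac{\log(1/\delta)}\eps\big)$ samples;
\item an $(\eps,\delta)$-DP algorithm that uses $O\big(\frac{m\log(1/\delta)}\eps\log^{2k+2}\frac{m\log(2/\delta)}{\eps\beta}\big)$ samples.
\end{enumerate}
\end{lemma}
We prove this in Appendix~\ref{apx:warm}.

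\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Apply Lemma~\ref{lem:warm} to $U=T(x)$ with $g=\min\{r_0/16,1/(8M)\}$, using the cheaper of (ii) and (iii). For pure DP use (i): the map $\mu$ is $1$-Lipschitz, so simulating $\mu(\theta^{(0)})$ gives a point within $R+1$ of $\mu(\ts)$.

By Lemma~\ref{lem:plugin}, the minimizer of $L_\tau$ over $\Theta$ has Fisher error at most $r_0/2$. By strong convexity it lies within $\norm{\mu(\theta')-\tau}/\lambda$ of any starting point $\theta'\in\Theta$. So Proposition~\ref{prop:pgd}, with simulated gradients, finds it to Euclidean accuracy $r_0/2$ in polynomial time. Since $H\preceq I$, the loop starts with Fisher error at most $r_0$. We allow these steps failure probability $\beta/2$.

Number the iterations backwards as $i=1,2,\dots$, and allow iteration $i$ failure probability $2^{-i-1}\beta$. That iteration has $r>2^{i-1}a$. By Lemma~\ref{lem:newton} the final error is at most $a$, and the loop uses
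\[
\sum_{i\ge1}O\left((D+i)\Big(\frac{4^{-i}}{a^2}+\frac{2^{-i}\log^{2k+3}(2/a)}{a\eps}\Big)\right)=O\left(\frac D{a^2}+\frac{D\log^{2k+3}(2/a)}{a\eps}\right)
\]
samples. Each record is read by one private mechanism, and all later steps post-process that mechanism's output. Hence the algorithm is private. The Euclidean statement is the case $a=\sqrt\lambda\alpha$, where $n\ge1/\lambda$. \qed

\section{The Optimal Sample Complexity}\label{sec:opt}
The next two theorems are proved in Appendix~\ref{apx:opt}.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:stat}, there is an $(\eps,\delta)$-DP estimator with Fisher error at most $a$, with probability $1-\beta$, from $O\big(\frac D{a^2}+\frac D{a\eps}+\frac{\log(1/\delta)}\eps\big)$ samples.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\beta\le10^{-3}$ and $\delta\le\min\{\beta,\eps^2/m\}$. Consider a family satisfying (A1). Suppose $\Theta$ contains an ellipsoid $\{\theta:\norm{\theta-\theta_0}_{\theta_0}\le20a\}$ on which $\frac14H(\theta_0)\preceq H(\theta)\preceq4H(\theta_0)$. Any $(\eps,\delta)$-DP estimator that has Fisher error at most $a$ with probability $1-\beta$ for every $\ts\in\Theta$ needs $\Omega\big(\frac D{a^2}+\frac D{a\eps}\big)$ samples. If $\Theta$ is unbounded, it also needs $\Omega(\log(1/\delta)/\eps)$ samples.
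\end{theorem}

\begin{corollary}\label{cor:rate}
Let $\beta,\delta$ be as in Theorem~\ref{thm:lower}.
\begin{enumerate}[(i)]
\item Fix a family satisfying Assumption~\ref{as:stat} for which $\Theta$ is unbounded and has nonempty interior. For all sufficiently small $a$, its sample complexity for Fisher error $a$ is of order $\frac D{a^2}+\frac D{a\eps}+\frac{\log(1/\delta)}\eps$.
\item Over the families of~\cite{ZZ} with a fixed degree bound $k$, the minimax sample complexity for Euclidean error $\alpha$ is of order $\frac D{\lambda\alpha^2}+\frac D{\sqrt\lambda\alpha\eps}+\frac{\log(1/\delta)}\eps$, for all $\lambda,\alpha\in(0,1]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives both upper bounds. For (i), take $\theta_0$ in the interior and $a\le1/(40M)$ small enough that the ellipsoid lies in $\Theta$. Lemma~\ref{lem:geom}(ii) then gives the condition on $H$. For (ii), take $q_\theta=\mathcal N(\lambda\theta,\lambda I)$ with $T(x)=x$ and $\Theta=\R^m$. This family meets all assumptions of~\cite{ZZ} and has $H\equiv\lambda I$, so Theorem~\ref{thm:lower} applies with $a=\sqrt\lambda\alpha$.
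\end{proof}

\section{Truncated Samples and Gaussian Estimation}\label{sec:trunc}
The method of~\cite{ZZ} also accepts data that were truncated before they reached the analyst. Ours keeps this feature. Let $q_\theta^S$ denote $q_\theta$ conditioned on a set $S$.

\begin{theorem}\label{thm:trunc}
Suppose (A1) and Assumption~\ref{as:comp} hold, each $q_\theta$ is log-concave, and $T$ is a polynomial of degree $k$. Fix a constant $\rho>0$, and suppose we have a membership oracle for a set $S$ with $q_\ts(S)\ge\rho$. Then Theorem~\ref{thm:main} holds for samples from $q_\ts^S$, with constants that depend on $k$ and $\rho$.
\end{theorem}

The proof is in Appendix~\ref{apx:trunc}. The last remark of~\cite{ZZ} notes that it is unclear whether private covariance estimation with no dependence on the condition number survives truncation. For the sample complexity, it does.

\begin{corollary}
Let $\Lambda^{-1}I\preceq\Sigma\preceq I$. Given samples from $\mathcal N(0,\Sigma)$ truncated to a known set of constant mass, an $(\eps,\delta)$-DP algorithm finds $\widehat\Sigma$ with $\norm{\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I}_F\le\alpha$ with probability $1-\beta$. It uses $n=\tilde O\big(\frac{d^2}{\alpha^2}+\frac{d^2}{\alpha\eps}+\frac{d^2\log(1/\delta)}\eps\big)$ samples, independently of $\Lambda$, and time $\poly(n,d,\Lambda)$.
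\end{corollary}
\begin{proof}
Take $T(x)=-xx^\top/2$, $\theta=\Sigma^{-1}$ and $\Theta=\{I\preceq\theta\preceq\Lambda I\}$. For symmetric $V$ we have $\norm V_\theta^2=\frac12\norm{\Sigma^{1/2}V\Sigma^{1/2}}_F^2$, so (A1) holds with $\lambda=1/(2\Lambda^2)$. Theorem~\ref{thm:trunc} with $a=\alpha/3$ gives $\norm{\Sigma^{1/2}\hat\theta\Sigma^{1/2}-I}_F\le\alpha/2$. Inversion at most doubles this error, so we output $\hat\theta^{-1}$.
\end{proof}

\section{Conclusion \& Future Work}
In the Fisher norm, every family in our class has the private sample complexity of a Gaussian location family, in the regime of Corollary~\ref{cor:rate}. Two computational questions remain open. Can a polynomial-time warm start use only $O((D+\log(1/\delta))/\eps)$ samples for every $\lambda$? Can the pure-DP warm start depend polylogarithmically on $1/\lambda$?

\appendix

\section{Deferred Preliminaries}\label{apx:prelim}
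\subsection{Differential Privacy}
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(X)\in B]\le e^\eps\Pr[\mathcal A(X')\in B]+\delta$ for all neighbors $X,X'$ and events $B$. It is $\eps$-DP if this holds with $\delta=0$. For datasets that differ in at most $j$ entries, iterating the definition gives
\begin{equation}\label{eq:group}
\Pr[\mathcal A(X)\in B]\le e^{j\eps}\big(\Pr[\mathcal A(X')\in B]+\delta/\eps\big).
\end{equation}
A score has sensitivity $1$ if it changes by at most $1$ between neighbors. For such a score $s$, the exponential mechanism, which samples with weights $e^{-\eps s/2}$, is $\eps$-DP. We also need a variant of the gap-based selection used in~\cite{BKSW}.

\begin{proposition}\label{prop:select}
Let $s$ have sensitivity $1$, and suppose that on every dataset at most $N$ candidates have score at most $2\Delta$. Give these candidates weight $e^{-\eps s/2}$, give a failure symbol $\bot$ weight $e^{-\eps\Delta/2}$, and sample proportionally. This is $(\eps,\delta)$-DP if $\Delta\ge2\log(4N/\delta)/\eps$.
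\end{proposition}
\begin{proof}
Fix two neighbors. Consider the exponential mechanism over $\bot$ and the candidates that are eligible for either dataset. Its two output laws are within a factor $e^\eps$. On each dataset the extra candidates have total probability at most $Ne^{-\eps\Delta}/e^{-\eps\Delta/2}\le\delta/4$. Removing them costs an additive $(1+e^\eps)\delta/4\le\delta$.
\end{proof}

\subsection{Probabilistic and Algorithmic Tools}
\begin{proposition}[{\cite[Theorems 7 and 8]{CW}}]\label{prop:CW}
There is an absolute constant $C$ such that, under any log-concave law, a polynomial $f$ of degree at most $k$ with $\norm f_{L^2}>0$ satisfies $\norm f_{L^p}\le(Cp)^k\norm f_{L^2}$ for $p\ge2$, and $\Pr[|f|\le t\norm f_{L^2}]\le Ckt^{1/k}$ for $t>0$.
\end{proposition}

\begin{proposition}[VC inequalities; {\cite[Sections 3 and 5]{BBL}}]\label{prop:VC}
Let $P_n$ be the empirical law of $n\ge m$ samples from $P$. For a class of sets of VC dimension $O(m)$, with probability $1-\beta$ every set $B$ in the class satisfies
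\[
|P_n(B)-P(B)|\le C\sqrt{D/n},\qquad P_n(B)\le2P(B)+C\,\frac{m\log(en/m)+\log(1/\beta)}n .
\]
\end{proposition}

\begin{proposition}[{\cite[Section 6]{BST}}]\label{prop:sample}
Given evaluation access to a convex $L$-Lipschitz function $f$ on $B_{1/2}\subset\R^m$, one can sample in time $\poly(m,L,1/\eps)$ from a law within a multiplicative factor $e^{\pm\eps}$ of the density proportional to $e^{-f}$.
\end{proposition}

\begin{proposition}\label{prop:pgd}
Let $\theta_F$ minimize $F$ over $\Theta$, let $\theta\in\Theta$, and suppose $\ell I\preceq\nabla^2F\preceq\ell'I$ on the segment $[\theta,\theta_F]$. A projected gradient step from $\theta$, with step size $1/\ell'$ and gradient error $\zeta$, ends within $(1-\ell/\ell')\norm{\theta-\theta_F}+\zeta/\ell'$ of $\theta_F$.
\end{proposition}
\begin{proof}
The exact step fixes $\theta_F$, projection is nonexpansive, and $\norm{I-\nabla^2F/\ell'}\le1-\ell/\ell'$ on the segment.
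\end{proof}

\section{Omitted Proofs from Section~\ref{sec:main}}
\subsection{Proof of Lemma~\ref{lem:geom}}\label{apx:geom}
Let $v=\theta'-\theta\ne0$, $\theta_t=\theta+tv$ and $\sigma_t=\norm v_{\theta_t}$. All moments of $T$ are finite at both endpoints, and $e^{tv^\top T}\le1+e^{v^\top T}$. We may therefore differentiate under the integral for $t\in[0,1]$. With $\tilde T=T-\mu(\theta_t)$, Cauchy--Schwarz and (A2) give
\begin{equation}\label{eq:third}
\Big|\frac d{dt}\norm u_{\theta_t}^2\Big|=\big|\E_{q_{\theta_t}}[(u^\top\tilde T)^2\,v^\top\tilde T]\big|\le2M\norm u_{\theta_t}^2\sigma_t
\end{equation}
for every $u$. Taking $u=v$ shows that $1/\sigma_t$ is $M$-Lipschitz. Hence $\sigma_t\ge r/(1+Mrt)$, and $\sigma_t\le r/(1-Mrt)$ when $Mrt<1$.

\emph{Proof of (i).} The left side equals
\[
\int_0^1(1-t)\sigma_t^2\,dt\ge\frac{Mr-\log(1+Mr)}{M^2}\ge\frac{r^2}{2(1+Mr)}.
\]

\emph{Proof of (ii).} By \eqref{eq:third}, $|\frac d{dt}\log\norm u_{\theta_t}^2|\le2Mr/(1-Mrt)$. Integrate over $[0,1]$.

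\emph{Proof of (iii).} For an event $B$, put $\phi(t)=q_{\theta_t}(B)$ and $f=v^\top(T-\mu(\theta))$. Then $\phi'(t)=\Cov_{q_{\theta_t}}(1_B,f)$ and $\phi''(t)=\E_{q_{\theta_t}}[(1_B-\phi(t))(v^\top\tilde T)^2]$, so
\begin{equation}\label{eq:phi}
|\phi'(t)|\le\sigma_t/2,\qquad|\phi''(t)|\le\sigma_t^2 .
\end{equation}
If $Mr\le1/2$, then $\sigma_t\le2r$ and the total variation distance is at most $r$. Otherwise it is at most $1\le2Mr$.

For the lower bound take $B=\{f>0\}$. Then $\phi$ is nondecreasing, because $1_B$ is a nondecreasing function of $f$. H\"older's inequality under $q_\theta$ gives $r^3\le\norm f_{L^1}\norm f_{L^4}^2\le Mr^2\norm f_{L^1}$. Thus $\phi'(0)=\frac12\norm f_{L^1}\ge r/(2M)$. With $t=\min\{1,1/(8Mr)\}$,
\[
\phi(1)-\phi(0)\ge\phi(t)-\phi(0)\ge\frac{tr}{2M}-2t^2r^2\ge\frac{tr}{4M},
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}\label{apx:mean}
\paragraph{Algorithm.} Set
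\[
p=C_0\log(1/r),\qquad Q=2eKp^{k+1/2},\qquad\zeta=2pQ^2r,\qquad\kappa=\frac{10^{-4}r^2}{\xi+\zeta}.
\]
Since $1/\kappa=O(r^{-2}p^{2k+2})$, a large constant $C_0$ ensures that $p\ge2$, $e^{-p}\le\kappa/16$ and $4Me^{-p/2}\le r/32$. Take $n=\lceil C(D/r^2+D\log(1/r)/(\kappa\eps))\rceil$, which has the claimed order. The algorithm samples $y\in B_{1/2}$ with density proportional to $e^{-\eps s(y)/4}$, for $s$ as in \eqref{eq:score}.

\paragraph{Privacy and Running Time.} For $y\in B_1$ the weights $w=0$ are feasible, so $0\le s\le n$. The constraint is jointly convex in $(y,w)$. So $s$ is convex on $B_1$, and hence $2n$-Lipschitz on $B_{1/2}$. Setting the weight of a changed entry to zero preserves feasibility, so $s$ has sensitivity $1$. Exact sampling is therefore $(\eps/2)$-DP. Proposition~\ref{prop:sample} with parameter $\eps/4$ gives an $\eps$-DP implementation, which increases the failure probability by a factor less than $2$.

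\paragraph{A Good Event.} Apply Proposition~\ref{prop:VC} to the sets $\{z:|v^\top z|>t\}$, using $\log(1/\kappa)\le p$, and integrate the first inequality over the threshold. With probability $1-\beta/4$, for all $v\in\R^m$ and $b>0$,
\begin{align}
\Big|\frac1n\sum_i\min\{(v^\top z_i)^2,b\}-\E\min\{(v^\top z)^2,b\}\Big|&\le br,\label{eq:v1}\\
P_n(|v^\top z|>Q)&\le2\Pr[|v^\top z|>Q]+\kappa/8.\label{eq:v2}
\end{align}
Fix a $1/2$-net of the unit sphere with at most $5^m$ points. For $v$ in the net, write $u=v^\top z$ and let $c$ be $u$ clipped to $[-Q,Q]$. Define $u_i,c_i$ in the same way from $z_i$. Markov's inequality gives $\Pr[|u|>Q]\le e^{-p}$. By Cauchy--Schwarz, $|\E c-\E u|\le e^{-p/2}$ and $\E u^2-\E c^2\le4Me^{-p/2}$, and both are at most $r/32$.

We have $\E c^2\le1$ and $Qr=O(1)$. So by Bernstein's inequality, with probability $1-\beta/4$ the empirical mean of $c$ is within $r/32$ of $\E c$ for every $v$ in the net. Together with \eqref{eq:v1} and \eqref{eq:v2}, this gives
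\begin{equation}\label{eq:net}
\Big|\frac1n\sum_ic_i-\E u\Big|\le\frac r{16},\qquad\frac1n\sum_ic_i^2\ge1-\xi-\zeta,\qquad\#\{i:u_i\ne c_i\}\le\kappa n .
\end{equation}
Condition on these events.

\paragraph{A Low Score Implies Accuracy.} Let $y\in\R^m$ and $w$ satisfy the constraint in \eqref{eq:score}, with $\sum_i(1-w_i)\le2\kappa n$. We claim that $\norm{y-\E z}\le r/2$.

Fix $v$ in the net and put $V=1+\zeta-\frac1n\sum_iw_iu_i^2$. Restricting the constraint to the span of $(1,0)$ and $(0,v)$ shows that $V\ge0$ and
\[
\Big(v^\top y-\frac1n\sum_iw_iu_i\Big)^2\le2\kappa V .
\]
Since $(u_i-c_i)^2\le u_i^2-c_i^2$, \eqref{eq:net} gives
\[
V+\frac1n\sum_iw_i(u_i-c_i)^2\le1+\zeta-\frac1n\sum_iw_ic_i^2\le\xi+2\zeta+2\kappa Q^2\le3(\xi+\zeta)=:\omega .
\]
By Cauchy--Schwarz, $|\frac1n\sum_iw_i(u_i-c_i)|\le\sqrt{\kappa\omega}$. Also $|\frac1n\sum_i(1-w_i)c_i|\le2\kappa Q\le10^{-4}r$. Adding the errors,
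\[
|v^\top(y-\E z)|\le\sqrt{2\kappa\omega}+\sqrt{\kappa\omega}+10^{-4}r+r/16\le r/4 .
\]
The claim follows from the net property.

\paragraph{Some Point Has a Low Score.} Fix $W\succeq0$ of trace $1$. Put $\sigma_i^2=z_i^\top Wz_i$ and $w_i=1\{\sigma_i\le Q\}$, and draw $\gamma\sim\mathcal N(0,W)$ independently of $z$. Since $\E\norm\gamma^p\le p^{p/2}$, we have $\Pr_{\gamma,z}[|\gamma^\top z|>Q]\le e^{-p}$. If $w_i=0$, then $\Pr_\gamma[|\gamma^\top z_i|>Q]\ge1/4$. Averaging \eqref{eq:v2} over $v=\gamma$ therefore gives $\sum_i(1-w_i)\le\kappa n$.

A standard normal $Z$ has $\E\min\{Z^2,p\}\ge1-2e^{-p/2}\ge1-r$. So if $w_i=1$, then $\E_\gamma\min\{(\gamma^\top z_i)^2,pQ^2\}\ge(1-r)\sigma_i^2$. Averaging \eqref{eq:v1} over $v=\gamma$, with $b=pQ^2$, gives
\[
\frac1n\sum_iw_iz_i^\top Wz_i\le\frac{1+pQ^2r}{1-r}\le1+\zeta .
\]
The left side is bilinear in $(w,W)$. By the minimax theorem, a single $w\in[0,1]^n$ with $\sum_i(1-w_i)\le\kappa n$ satisfies $\frac1n\sum_iw_iz_iz_i^\top\preceq(1+\zeta)I$.

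Let $y_0=\frac1n\sum_iw_iz_i$. At $(y_0,w)$, the difference of the two sides of the constraint is block diagonal and positive semidefinite. The preceding claim gives $y_0\in B_{1/2}$, and $s(y_0)\le\kappa n$.

\paragraph{Conclusion.} Let $\mathcal B=\{y\in B_{1/2}:s(y)>2\kappa n\}$. The map $y\mapsto(y+y_0)/2$ sends $B_{1/2}$ into itself and scales volume by $2^{-m}$. By convexity, it lowers the score on $\mathcal B$ by at least $\kappa n/2$. So $\mathcal B$ has probability at most $2^me^{-\eps\kappa n/8}\le\beta/4$ under exact sampling. Every output outside $\mathcal B$ is within $r/2$ of $\E z$. \qed

\subsection{Proof of Lemma~\ref{lem:warm}}\label{apx:warm}
\paragraph{Proof of (i).} We shrink a confidence ball, as in~\cite{BDKU}. If $\norm{\tau-\E U}\le R'$ with $R'\ge1$, then $z=(U-\tau)/(4R')$ satisfies the hypotheses of Lemma~\ref{lem:mean} with $\xi=1$. Accuracy $1/8$ yields a new center within $R'/2$ of $\E U$. After $\lceil\log_2R\rceil$ rounds, each on $O((D+\log\log R)/\eps)$ new samples, the error is at most $1$. A last call, with $R'=1$ and accuracy $g\sqrt\lambda/4$, gives Euclidean error $g\sqrt\lambda$. It uses $O(D\log(2/\lambda)/(\lambda\eps))$ samples.

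\paragraph{Proof of (ii).} For $j=0,\dots,m$, partition $\R^m$ into cubes by cutting every coordinate at $10\sqrt m\,(j+(m+1)\mathbb Z)$. Consider the ball of radius $4\sqrt m$ about $\E U$. Each of its $m$ coordinate projections is cut by at most one partition, so it lies inside a cube of some partition. The ball has mass at least $15/16$. Hence it contains at least $7n/8$ samples with probability $1-e^{-\Omega(n)}$.

Score each cube by the number of samples outside it, and apply Proposition~\ref{prop:select} with $\Delta=n/6$. Each partition has at most one eligible cube, so we may take $N=m+1$. On the event above, $\bot$ has probability at most $e^{-\eps n/48}$, and every eligible cube meets the ball. Thus $O(\log(m/(\beta\delta))/\eps)$ samples locate $\E U$ to within $O(m^2)$. Now apply (i) to new samples.

\paragraph{Proof of (iii).} We use the good subsets of~\cite{BHS} in homogeneous coordinates, which handles the mean and the covariance together. Let $u_1,\dots,u_n$ be the data, $J=\lceil C\log(1/\delta)/\eps\rceil\ge16$ and $n>J$. For $P\subseteq[n]$, put $G_P=\sum_{i\in P}\bar u_i\bar u_i^\top$. Call $P$ \emph{$t$-good} if it is empty, or if $G_P\succ0$ and $t\,\bar u_i\bar u_i^\top\preceq G_P$ for all $i\in P$.

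A union of $t$-good sets is $t$-good. So there is a largest one, $P_t$, and it shrinks as $t$ grows. It is found by repeatedly deleting violating indices from $[n]$, returning $\emptyset$ if the matrix becomes singular. Define
\[
s=\min\Big\{J,\ \min_{0\le j<J}\big(j+n-|P_{4J-j}|\big)\Big\},\qquad w_i=\frac1J\sum_{t=2J+1}^{3J}1\{i\in P_t\},\qquad G=\sum_iw_i\bar u_i\bar u_i^\top .
\]
Add to $s$ Laplace noise of scale $4/\eps$ conditioned on $(-J/2,J/2)$, and return $\bot$ unless the result is below $J/2$. Otherwise draw
\[
(Y_0,Y)\sim\mathcal N\Big(\sum_iw_i\bar u_i,\ JG\Big)
\]
and return $\tau=Y/Y_0$.

\emph{Privacy.} Let primes refer to a neighbor that differs at index $i^*$. If $t\ge2$ and $P$ is $t$-good, then $G_{P\setminus\{i^*\}}\succeq(1-1/t)G_P$. Hence $P_t\setminus\{i^*\}\subseteq P'_{t-1}$, and symmetrically. It follows that $|s-s'|\le2$, and that $|w_i-w_i'|\le1/J$ for $i\ne i^*$.

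The test is thus $(\eps/2,\delta/4)$-DP. It never passes when $s=J$. So if $s$ or $s'$ equals $J$, both runs return $\bot$ with probability at least $1-\delta/4$, and we are done.

Suppose $s,s'<J$. Fewer than $J$ indices lie outside $P_{3J}$, so $G\succeq G_{P_{3J}}\succeq\frac12G_{P_{2J}}\succ0$. Every point of positive weight lies in $P_{2J}$ and therefore has $\bar u_i\bar u_i^\top\preceq G/J$. The same holds for the neighbor.

Apart from $i^*$, the weights differ at no more than $2J$ indices. So the difference of the measures $\sum_iw_i\delta_{\bar u_i}$ and $\sum_iw_i'\delta_{\bar u_i'}$ has total absolute mass at most $4$. This gives $G'-G\preceq(4/J)G'$, and hence $G'\preceq2G$. Every point $\bar u$ in either support then has $\norm{G^{-1/2}\bar u}^2\le2/J$.

After an affine change of variables, the two Gaussians are therefore $\mathcal N(0,I)$ and $\mathcal N(b,I+E)$, where $\norm b\le6/J$ and $E$ has trace norm at most $8/J$. At $Z\sim\mathcal N(0,I)$ their log-likelihood ratio is
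\[
\tfrac12\log\det(I+E)+\tfrac12(Z-b)^\top(I+E)^{-1}(Z-b)-\tfrac12\norm Z^2 .
\]
Diagonalizing $E$ and using the triangle inequality shows that this variable has subexponential norm $O(1/J)$. So it exceeds $\eps/2$ with probability at most $2e^{-\Omega(\eps J)}\le\delta/4$. Composing with the test gives $(\eps,\delta)$-DP.

\emph{Accuracy.} The algorithm is affine equivariant, so assume $\E U=0$ and $\Sigma=I$. Take $n\ge C'mJ\log^{2k+2}(n/\beta)$, which the stated bound allows. By (A2), $\norm U$ has $L^p$ norm at most $Kp^k\sqrt m$. So $\Pr[\norm{\bar U}^2>\Gamma]\le\beta/(4n)$ for some $\Gamma=O(m\log^{2k}(n/\beta))$.

By Cauchy--Schwarz, $\E[\bar U\bar U^\top1\{\norm{\bar U}^2\le\Gamma\}]\succeq I/2$. The matrix Chernoff bound then gives $G_{[n]}\succeq nI/4$ except with probability $(m+1)e^{-n/(16\Gamma)}\le\beta/4$. As $n\ge16J\Gamma$, the set $[n]$ is $4J$-good with probability $1-\beta/2$.

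In that case $s=0$, the test passes, and all weights equal $1$. The output can then be written as
\[
\tau=\frac{\sum_i(1+\sqrt JZ_i)u_i}{\sum_i(1+\sqrt JZ_i)}
\]
with independent standard normals $Z_i$. We bound this expression without conditioning. The Marcinkiewicz--Zygmund inequality, applied to each coordinate, shows that the length of the numerator has $L^p$ norm $O(p^{k+1}\sqrt{mnJ})$. Taking $p=\log(4/\beta)$, this length is at most $gn/2$ with probability $1-\beta/4$. The denominator has law $\mathcal N(n,nJ)$ and is at least $n/2$ with probability $1-\beta/4$. Hence $\norm\tau\le g$. \qed

\section{Omitted Proofs from Section~\ref{sec:opt}}\label{apx:opt}
\subsection{Proof of Theorem~\ref{thm:upper}}
Let $c_0=1/(32M^2)$ and $b=c_0a/100$, and abbreviate $\TV(q_\theta,q_{\theta'})$ to $\TV(\theta,\theta')$. By Lemma~\ref{lem:geom}(iii),
\begin{equation}\label{eq:tv}
\TV(\theta,\theta')<c_0\quad\Longrightarrow\quad\norm{\theta'-\theta}_\theta\le4M\,\TV(\theta,\theta')<1/(8M).
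\end{equation}
Let $\mathcal C\subseteq\Theta$ be a maximal $b$-separated set in total variation. For $b\le t<c_0$, the points of $\mathcal C$ within distance $t$ of any $\theta\in\Theta$ lie in a $\norm\cdot_\theta$-ball of radius $4Mt$. By Lemma~\ref{lem:geom}(ii) and (iii), they are $b/(4M)$-separated in that norm. Comparing volumes, there are at most $(Ct/b)^m$ of them.

Define $s(\theta)=n\sup_B|P_n(B)-q_\theta(B)|$, where $B$ ranges over the sets $\{x:v^\top T(x)>t\}$. This score has sensitivity $1$. The class has VC dimension at most $m+1$, and it contains a set attaining the total variation distance between any two members of the family. So on every dataset $\TV(\theta,\theta')\le(s(\theta)+s(\theta'))/n$.

Apply Proposition~\ref{prop:select} to $\mathcal C$ with $\Delta=c_0n/8$. Eligible candidates are within $c_0/2$ of each other, so we may take $N=(C/b)^m$. The mechanism is private once $n\ge C'(m\log(C/b)+\log(1/\delta))/\eps$. This is within the stated bound because $\log(C/b)=O(1/a)$.

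By Proposition~\ref{prop:VC}, $s(\ts)\le bn$ with probability $1-\beta/2$. In that case $|s(\theta)/n-\TV(\theta,\ts)|\le b$ for all $\theta$. Some candidate has score at most $2bn\le\Delta/2$, so $\bot$ has probability at most $e^{-\eps\Delta/4}$. All eligible candidates are within $c_0/4+b$ of $\ts$. Group them by the interval $(jb,(j+1)b]$ that contains their distance. An output farther than $6b$ has probability at most
\[
\sum_{j\ge6}(C(j+1))^me^{-\eps nb(j-3)/2}.
\]
For $n\ge C'D/(b\eps)$, these two probabilities sum to at most $\beta/2$. Otherwise \eqref{eq:tv} bounds the Fisher error by $24Mb\le a$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Reparameterize so that $\theta_0=0$ and $H(\theta_0)=I$. For parameters in $B_{20a}$, the estimator has Euclidean error at most $2a$ with probability $1-\beta$. Note that $\delta/\eps\le\sqrt\delta\le\sqrt\beta$.

\paragraph{The Dimension Terms.} Let $b=20a/\sqrt m$. Draw $\theta$ from the density $\psi(\theta)=\prod_jb^{-1}\cos^2(\pi\theta_j/(2b))$ on $[-b,b]^m$, which has $\E\norm{\nabla\log\psi}^2=\pi^2m/b^2$. Project the estimate $\hat\theta$ onto this cube. Then $\norm{\hat\theta-\theta}\le40a$ always, and $\E\norm{\hat\theta-\theta}^2\le4a^2+1600\beta a^2\le9a^2$.

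Put $F(\theta)=\E[\hat\theta\mid\theta]$ and $Z_i=(\hat\theta-\theta)^\top(T(x_i)-\mu(\theta))$. Differentiating the likelihood and integrating by parts gives
\begin{equation}\label{eq:fp}
\sum_i\E Z_i=\E\operatorname{div}F=m-\E\big[(F(\theta)-\theta)^\top\nabla\log\psi\big]\ge m-\frac{3\pi a\sqrt m}b\ge\frac m2 .
\end{equation}
By Cauchy--Schwarz the left side is at most $3a\sqrt{4nm}$. Hence $n\ge m/(144a^2)$.

Define $Z_i'$ like $Z_i$, except that $\hat\theta$ is computed with $x_i$ replaced by an independent copy. Then $\E Z_i'=0$ and $\E Z_i'^2\le36a^2$, while $\E Z_i^2\le6400a^2m$. Let $f,f'$ be the densities of $Z_i,Z_i'$ with respect to a common measure. Pointwise,
\[
|f-f'|\le2\eps f'+(f-e^\eps f')_++(e^{-\eps}f'-f)_+ .
\]
By privacy, each of the last two terms has mass at most $\delta$. They are bounded by $f$ and $f'$ respectively. Integrating against $|z|$ and using Cauchy--Schwarz gives
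\[
\E Z_i\le12\eps a+\sqrt\delta\,(80a\sqrt m+6a)\le98\eps a .
\]
So \eqref{eq:fp} forces $n\ge m/(196a\eps)$.

\paragraph{The Confidence Terms.} Compare the parameters $0$ and $5ae_1$. Their KL divergence is at most $50a^2$, so their total variation distance is at most $5a$. The estimator yields a private test between them with both errors at most $\beta$. The Bretagnolle--Huber inequality gives $2\beta\ge\frac12e^{-50na^2}$, so $n=\Omega(\log(1/\beta)/a^2)$.

Let $\varphi(X)$ be the probability that the test chooses $5ae_1$ on the dataset $X$. Couple a sample $X$ from $q_0$ and a sample $X'$ from $q_{5ae_1}$ with expected Hamming distance at most $5an$. By Markov's inequality, some pair has distance at most $10an$, $\varphi(X)\le5\beta$ and $\varphi(X')\ge1/2$. Then \eqref{eq:group} gives $1/2\le2\sqrt\beta\,e^{10an\eps}$, so $n=\Omega(\log(1/\beta)/(a\eps))$.

\paragraph{The Last Term.} If $\Theta$ is unbounded, (A1) gives infinitely many parameters whose accuracy regions are pairwise disjoint. Each region is output with probability at least $1/2$ on some dataset. On a fixed dataset, the probabilities of the regions tend to zero. So \eqref{eq:group} with $j=n$ gives $1/2\le e^{n\eps}\sqrt\delta$, and $n=\Omega(\log(1/\delta)/\eps)$. \qed

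\section{Omitted Proof from Section~\ref{sec:trunc}}\label{apx:trunc}
We prove Theorem~\ref{thm:trunc}. The laws $q_\theta^S$ form an exponential family with log-partition function $\Upsilon(\theta)+\log q_\theta(S)$. Write $\mu_S$ and $H_S$ for its mean and covariance maps.

\paragraph{The Assumptions Hold near $\ts$.} Suppose $q_\theta(S)\ge\rho'$. Conditioning multiplies the density by at most $1/\rho'$. Hence
\begin{equation}\label{eq:cond}
H_S(\theta)\preceq H(\theta)/\rho',\qquad\norm{\mu_S(\theta)-\mu(\theta)}\le1/\sqrt{\rho'},
\end{equation}
and $f=v^\top(T-\mu_S(\theta))$ satisfies $\norm f_{L^p(q_\theta^S)}\le2Kp^k\norm v_\theta/\sqrt{\rho'}$. Apply Proposition~\ref{prop:CW} to $f$ under $q_\theta$, with $t=(\rho'/(2Ck))^k$. It shows that $|f|\ge t\norm v_\theta$ on at least half of the mass of $S$. So $H_S(\theta)\succeq\frac12t^2H(\theta)$.

By Lemma~\ref{lem:geom}(iii), $q_\theta(S)\ge\rho/2$ on $\Theta_0=\{\theta\in\Theta:\norm{\theta-\ts}_\ts\le\rho/(4M)\}$. On $\Theta_0$, therefore, the two Fisher norms agree up to constants, and the truncated family satisfies Assumption~\ref{as:stat} after a constant rescaling of $T$. It can also be simulated there by rejection sampling.

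Lemma~\ref{lem:warm} uses the assumptions only at $\ts$. For pure DP, \eqref{eq:cond} shows that $\mu(\theta^{(0)})$ is within $R+\rho^{-1/2}$ of $\mu_S(\ts)$. Lemma~\ref{lem:newton} uses the assumptions only on $[\theta,\ts]$, which lies in $\Theta_0$ if $r_0$ is small, and it may still project onto $\Theta$. So both lemmas apply.

It remains to compute the starting parameter from a private $\tau$ with $\norm{H_S(\ts)^{-1/2}(\tau-\mu_S(\ts))}\le g$, for a small constant $g$. This is post-processing, but it must avoid parameters at which rejection sampling is slow.

\paragraph{Computing the Starting Parameter.} Let $L^S(\theta)=L_\tau(\theta)+\log q_\theta(S)$, a convex function on $\Theta$. Consider its sublevel set $\{L^S\le L^S(\ts)+g^2\}$. By Lemma~\ref{lem:plugin}, the part of this set inside $\Theta_0$ lies within $8g$ of $\ts$ in the truncated Fisher norm. For small $g$, the set $\Theta_0$ contains all points of $\Theta$ within $9g$ of $\ts$. By convexity the whole sublevel set is therefore within $8g$. The tangent inequality at $\ts$ then gives $L^S\ge L^S(\ts)-8g^2$ on $\Theta$.

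Let $t_0=g^2/\log(e/\rho)$. For $t\in[t_0,1]$, let $\theta_t$ minimize over $\Theta$ the $t_0\lambda$-strongly convex function
\[
F_t=tL_\tau+(1-t)L^S=L^S+t\log\frac1{q_\theta(S)}.
\]
The inequality $F_t(\theta_t)\le F_t(\ts)$ has two consequences. First, $L^S(\theta_{t_0})\le L^S(\ts)+g^2$, so $\theta_{t_0}$ is within $8g$ of $\ts$. Second, $t\log(1/q_{\theta_t}(S))\le t\log(1/\rho)+8g^2$, so $q_{\theta_t}(S)\ge\rho_1:=(\rho/e)^9$ along the entire path.

By \eqref{eq:phi} and $H\preceq I$, every $\theta\in\Theta$ within Euclidean distance $\rho_1$ of $\theta_t$ has $q_\theta(S)\ge\rho_1/2$. At such points $t_0\lambda I\preceq\nabla^2F_t\preceq(2/\rho_1)I$, and $\nabla F_t$ can be simulated by rejection sampling.

Moreover, $\nabla F_t-\nabla F_{t'}=(t-t')(\mu-\mu_S)$. The optimality conditions, strong convexity and \eqref{eq:cond} give
\[
\norm{\theta_t-\theta_{t'}}\le\frac{|t-t'|}{t_0\lambda\sqrt{\rho_1}}.
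\]
Find $\theta_1$ to accuracy $\rho_1/4$ as in Section~\ref{sec:proof}. Then lower $t$ to $t_0$ in steps of size at most $t_0\lambda\rho_1^{3/2}/4$. After each step the current point is within $\rho_1/2$ of the new minimizer, and Proposition~\ref{prop:pgd} restores accuracy $\rho_1/4$ without leaving the region above. At $t_0$, continue until the error in the truncated Fisher norm is at most $g$. This takes polynomial time and yields a point within $9g\le r_0$ of $\ts$. The Newton iterations complete the proof. \qed

\end{document}
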